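# Independent Innovation Analysis from a Single Sensor: A Takens Theorem for Nonlinear Vector Autoregressive Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

Independent innovation analysis (IIA) identifies the innovations of a general nonlinear vector autoregressive (NVAR) process when the whole state is observed without noise. Takens' theorem identifies a dynamical system from one scalar observable when there are no innovations. We treat a hidden state that is driven by any number of unobserved, non-additive innovations and is recorded by one scalar sensor with additive noise of unknown law. We assume that the model is analytic, that the innovations have a positive density on a box and move the sensor monotonically on impact, and that the unforced system has a delay embedding. We prove that the law of the scalar series then determines the number of innovations, the state dimension, and the hidden Markov process up to a change of state coordinates. If the innovations are independent and their laws change between time segments, the finitely many segments required by ordinary IIA also identify the innovation model and the NVAR function, up to permutation and component-wise transformations. Both conclusions fail for Gaussian innovations, even in linear models.

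## 1 INTRODUCTION

Vector autoregressive models explain a time series by its own past and by innovations, the new impulses that enter at each time point. The innovations are often the objects of interest, such as economic shocks or inputs to a neural circuit. In a nonlinear model they are not determined by independence alone (Hyvärinen and Pajunen, 1999; Gouriéroux and Lee, 2025). Morioka et al. (2021) showed that they become identifiable when their distributions change with an auxiliary variable, for example a segment index. Their framework, IIA, allows arbitrary interactions between the innovations and the past. Virolainen (2026) sharpened it for structural econometrics.

These results assume that the innovations can be computed from the observations. There must be as many recorded variables as innovations, no hidden state, and no measurement noise. Brains and economies, however, have many more inputs than we have sensors. Nonlinear independent component analysis (NICA) has relaxed invertibility in several ways. Khemakhem et al. (2020) and Hälvä et al. (2021) allow additive noise after an injective mixing. Chen et al. (2024) allow a non-injective mixing if the state is a function of recent observations. Zheng et al. (2025), following Hu and Schennach (2008), allow general noise given three conditionally independent measurements that distinguish the states. None of these covers one scalar function of a state driven by several innovations.

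For deterministic systems, one sensor is enough: a few delayed values of a generic observable embed the state space (Takens, 1981; Sauer et al., 1991). The extension to stochastic forcing by Stark et al. (2003) gives an embedding that depends on the realized forcing. Nonlinear realization theory likewise takes the inputs as known (Sussmann, 1977). With $n>1$ unobserved innovations, each time step adds $n$ unknowns and one measurement, so no number of delays recovers the current state. One can still ask whether the *law* of the series determines the system. In general it does not, even for functions of finite Markov chains (Blackwell and Koopmans, 1957).

We show that it does for a nonparametric class of NVAR models with bounded innovations (Theorem 1). The dynamics need not be stable, additive, or weakly forced. As a consequence, IIA is identifiable from one noisy sensor under the same Assumption of Variability as in the fully observed case (Theorem 2). To our knowledge, this is the first identifiability result for general NVAR models with more innovations than sensors.

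## 2 MODEL DEFINITION

### 2.1 Hidden NVAR Model

For $t\ge1$, let

$$z_t=f(z_{t-1},s_t),\qquad y_t=h(z_t),\qquad x_t=y_t+\eta_t. \tag{1}$$

The state $z_t$ lies in an open set $Z\subset\mathbb R^d$ and the innovation $s_t$ lies in $S=[0,1]^n$. Any other box can be rescaled to $S$. Only the scalar series $x_t$ is observed. Everything else is unknown, including $n$ and $d$. We call a function analytic on a set if it is real-analytic on a neighborhood of that set.

**A1.** The maps $f:Z\times S\to Z$ and $h:Z\to\mathbb R$ are analytic. The $s_t$ are i.i.d. with a density $p$ that is analytic and positive on $S$. The $\eta_t$ are i.i.d. with an arbitrary law. The law of $z_0$ has compact support in $Z$. The variables $z_0$, $(s_t)$ and $(\eta_t)$ are independent.

**A2.** For each $z$, the map $s\mapsto f(z,s)$ is one-to-one with Jacobian of rank $n$. For some $r$ and every $z_0$, the map $(s_1,\dots,s_r)\mapsto z_r$ has Jacobian of rank $d$ at the origin.

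A2 holds whenever the hidden process is a smoothly invertible NVAR in the sense of Morioka et al. (2021). For a model of order $r$, stack $r$ lags into the state, so that $d=nr$.

### 2.2 Sensor Model

Write $f_0=f(\cdot,0)$ for the unforced dynamics.

**A3.** $\partial h(f(z,s))/\partial s_i>0$ on $Z\times S$ for every $i$.

**A4.** For some $N$, the delay map

$$X(z)=\big(h(f_0(z)),\,h(f_0^2(z)),\dots,h(f_0^N(z))\big) \tag{2}$$

is one-to-one on $Z$ with Jacobian of rank $d$.

A3 says that each innovation has an immediate effect of constant sign. Taking the sign positive is a normalization, and later responses are unrestricted.

A4 is the conclusion of Takens' theorem for the deterministic map $f_0$. Suppose that $f_0$ is a diffeomorphism with finitely many periodic orbits of period at most $2d+1$, each having distinct eigenvalues. Then A4 holds on any given compact set, with $N=2d+1$, for almost every sensor in the sense of prevalence (Sauer et al., 1991).

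## 3 IDENTIFIABILITY

We first identify the hidden process without any auxiliary variable (Section 3.1). We then use nonstationarity to separate the innovations (Section 3.2). Tildes denote a competing model.

### 3.1 Hidden Dynamics

The following Theorem is proven in Supplementary Material A. It does not require the components of $s_t$ to be independent.

**Theorem 1.** *Assume the following:*

1. *The series $(x_t)$ is generated by Eq. 1 under A1–A4.*
2. *A second model satisfies A1–A4, with its own dimensions $\tilde n$ and $\tilde d$, and generates a series with the same law.*

*Then $\tilde n=n$ and $\tilde d=d$, and $\tilde\eta_t$ has the law of $\eta_t+\kappa$ for a constant $\kappa$. There is an open set $\Omega\subset Z$, entered by the state with positive probability, with $f(\Omega\times S)\subset\Omega$. There is an analytic diffeomorphism $\gamma$ from $\Omega$ onto an open subset of $\tilde Z$ such that*

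$$\tilde h(\gamma(z))=h(z)-\kappa,\qquad \gamma(f(z,s))=\tilde f\big(\gamma(z),\Phi_z(s)\big) \tag{3}$$

*for all $z\in\Omega$ and $s\in S$. Each $\Phi_z$ is an analytic diffeomorphism of $S$ that fixes $0$ and carries $p$ to $\tilde p$.*

*If both state processes are stationary and ergodic, then $z_t\in\Omega$ almost surely, and the processes $(\gamma(z_t),x_t)$ and $(\tilde z_t,\tilde x_t)$ have the same law.*

Eq. 3 says that $\gamma$ carries one transition kernel to the other. The indeterminacies are unavoidable. A constant can be moved between the sensor and the noise, and a hidden state has no preferred coordinates. The measure-preserving maps $\Phi_z$ remain even when the state is fully observed (Gouriéroux and Lee, 2025).

The proof starts from the observation that the output is as low as possible only when all innovations are zero. The unforced system, to which A4 applies, is therefore visible at the edge of the support of the data. Oscillating test functions then let us switch on a few innovations while keeping the others at zero. This matches an open set of states in the two models. Finally, the transition kernels are compared one level of the sensor at a time.

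### 3.2 Independent Innovations

Suppose now that the data consist of segments $u=0,\dots,m$. The maps $f$ and $h$ and the noise law are common to all segments. In segment $u$, the innovation density is $p_u(s)=\prod_i p_{ui}(s_i)$. Put

$$\rho_i(s_i)=\big(\log p_{ui}(s_i)-\log p_{0i}(s_i)\big)_{u=1}^m\in\mathbb R^m.$$

The following Theorem is proven in Supplementary Material B.

**Theorem 2.** *Assume the following:*

1. *Every segment satisfies A1–A4, and the laws of the initial states of the segments have the same support.*
2. *(Assumption of Variability) At some $s\in S$, the $2n$ vectors $\rho_i'(s_i),\rho_i''(s_i)$ are linearly independent.*
3. *For $i\ne j$, no single increasing map carries $p_{ui}$ to $p_{uj}$ for all $u$.*
4. *A second segmented model with independent innovations satisfies A1–A4 and gives the same law of $(x_t)$ in each segment.*

*Then the conclusions of Theorem 1 hold for all segments with common $\kappa$, $\Omega$ and $\gamma$. Moreover, $\Phi_z=\Phi$ does not depend on $z$, and it is a permutation composed with increasing component-wise maps.*

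Assumptions 2 and 3 can hold with $2n+1$ segments and need no exponential family. For analytic exponential families on $S$, they follow from the conditions of Morioka et al. (2021, Theorem 2), as we check in Supplementary Material B.

Theorem 2 identifies the response of the sensor to every sequence of innovations, from every state in $\Omega$. For stationary ergodic segments, it identifies the joint law of observations, states and innovations, up to $\gamma$ and $\Phi$. The realized innovations cannot in general be computed from one sensor, but their posterior distribution is identified.

## 4 EXAMPLES

### 4.1 Linear Systems

Let $f(z,s)=Az+Bs$ and $h(z)=c^\top z$. Then A2–A4 hold when $A$ is invertible, $B$ has full column rank, the entries of $c^\top B$ are positive, and the system is controllable and observable. The theorems identify such a system among all nonlinear competitors satisfying A1–A4.

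### 4.2 Nonlinear Systems with Any Number of Innovations

Let $d=n$, $h(z)=z_1$ and $f(z,s)=f_0(z)+g(z,s)$, where

$$(f_0(z))_j=z_{j+1}+b_j(z_1,\dots,z_j)\quad(j<n),\qquad (f_0(z))_n=\beta z_1.$$

Here $\beta\neq0$ and the $b_j$ are arbitrary analytic functions. Let $g$ be any analytic map such that $g(z,0)=0$, $g(z,\cdot)$ is one-to-one with invertible Jacobian, and $\partial g_1/\partial s_i>0$ for all $i$.

The map $f_0$ is a diffeomorphism. For $j\le n$, $h(f_0^{j-1}(z))$ equals $z_j$ plus a function of $z_1,\dots,z_{j-1}$. Hence A2–A4 hold with $N=n$. The choice $n=2$, $b_1=1-1.4z_1^2$, $\beta=0.3$ gives the Hénon map driven by two state-dependent innovations.

### 4.3 Failure for Gaussian Innovations

In Section 4.1 take $A=\operatorname{diag}(1/2,-1/2)$ and $c^\top=(1,1)$, and compare

$$B=\begin{pmatrix}1&0\\0&1\end{pmatrix},\qquad \tilde B=\begin{pmatrix}5/4&0\\-3/4&1\end{pmatrix}.$$

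Both systems satisfy A2–A4. The transfer functions of the first innovation are $(1+w/2)/(1-w^2/4)$ and $(1/2+w)/(1-w^2/4)$. They agree at $w=1$ and have the same modulus on the unit circle.

With independent Gaussian innovations, the stationary outputs therefore have the same law, whatever the means and the variances $v_1,v_2$. Yet the variance of $y_t$ given $z_{t-1}$ is $v_1+v_2$ in one model and $v_1/4+v_2$ in the other. So Eq. 3 fails, and no number of stationary segments helps. This is the classical phase ambiguity (Lii and Rosenblatt, 1982). If the Gaussians are truncated, however far in the tails, our theorems apply.

## 5 DISCUSSION

IIA was introduced as an extension of NICA that tolerates recurrent dynamics. Here the dynamics are the source of identification. If $f$ does not depend on the previous state, A4 fails and each segment supplies only a univariate distribution. With memory, each innovation leaves its own trace in later observations.

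Several ideas in the proof come from elsewhere. The removal of the noise follows Gassiat et al. (2022), whose method was brought to NICA by Hälvä et al. (2021). The last step of Theorem 2 is the mixed-derivative argument of Hyvärinen et al. (2019) and Morioka et al. (2021). Boundaries of supports were used to separate post-nonlinear mixtures by Babaie-Zadeh et al. (2002). We also use elementary identities for cone splines (Dahmen, 1980) and the Gaussian wave packets of microlocal analysis (Sjöstrand, 1982). The new part is the reconstruction of the hidden state space and its transition kernel.

The results concern infinite data. The proof uses rare events and analytic continuation, and it gives neither an efficient algorithm nor a rate. Section 4.3 shows that boundedness cannot simply be dropped. We do not know whether it can be replaced by non-Gaussianity, or whether analyticity and A3 can be removed. Hidden Markov regimes are also not covered.

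## 6 CONCLUSION

Under A1–A4, one noisy scalar time series determines a hidden NVAR process up to a change of coordinates, however many innovations drive it. Finitely many segments then determine its independent innovation model and its responses to the innovations. Within this class, IIA does not require the innovations to be recoverable from the observations.

# Supplementary Materials

## A Proof of Theorem 1

The proof uses four lemmas, given in Section A.1.

**Set-up.** Increasing $N$ preserves A4, so we use the same $N$ in both models. Since $X$ factors through $f_0$, A4 implies that $f_0$ is a local diffeomorphism. Below, $c$ and $C$ are positive constants that may change from line to line.

For $s=(s_1,\dots,s_T)\in S^T$, let $F_T(z,s)=(y_1,\dots,y_T)$ be the output from $z_0=z$. In particular $F_N(z,0)=X(z)$. By A3 and smoothness, uniformly for $z$ in a compact set and $t\le T$,

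$$y_t(z,s)-y_t(z,0)\ge c|s_t|-C\sum_{t'<t}|s_{t'}|. \tag{4}$$

Thus $F_T(z,s)$ is lexicographically larger than $F_T(z,0)$ whenever $s\ne0$. Summing Eq. 4 with sufficiently fast decreasing weights $\xi_1\gg\dots\gg\xi_T>0$ gives

$$\xi\cdot\big(F_T(z,s)-F_T(z,0)\big)\ge c|s|,\qquad\text{hence}\qquad |F_T(z,s)-F_T(z,0)|\ge c|s|. \tag{5}$$

The first inequality persists under small changes of $\xi$.

Let $P_z$ be the law of $(y_0,y_1,\dots)$ when $z_0=z$, where $y_0=h(z)$. For a polynomial $\varphi$ in finitely many coordinates, put $V_\varphi(z)=\int\varphi\,dP_z$. This is an integral of an analytic function over a compact cube, so it is analytic in $z$. The numbers $V_\varphi(z)$ determine $P_z$, because each $y_t$ is bounded.

**Step 1: Removing the noise.** Let $M_T(\zeta)=E\exp(\sum_{t=1}^T\zeta_ty_t)$, an entire function of exponential type. The characteristic functions of the two noises are nonzero near $0$. Equate the characteristic functions of $(x_1,\dots,x_T)$ there, and use the case $T=1$ to eliminate the noise. Analytic continuation gives the identity of meromorphic functions

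$$M_T(\zeta)=\tilde M_T(\zeta)\prod_{t=1}^TR(\zeta_t),\qquad R=M_1/\tilde M_1.$$

Suppose $R(\zeta_1)=0$. Then $M_{N+1}(\zeta_1,\cdot)\equiv0$, so

$$E[e^{\zeta_1h(z_1)}\mid y_2,\dots,y_{N+1}]=0.$$

Apply Lemma 1 to the process started at time 1. It gives events of positive probability, defined by $y_2,\dots,y_{N+1}$, on which $z_1$ is arbitrarily close to one fixed point. On these events the mean of $e^{\zeta_1h(z_1)}$ has a nonzero limit, a contradiction.

So $R$ has no zeros, and by symmetry it has no poles. Hadamard's factorization theorem gives $R(\zeta)=e^{\kappa\zeta}$, with $\kappa=Ey_1-E\tilde y_1$. Replace $\tilde h$ by $\tilde h+\kappa$ and $\tilde\eta_t$ by $\tilde\eta_t-\kappa$. The processes $(y_t)_{t\ge1}$ and $(\tilde y_t)_{t\ge1}$ now have the same law. The noise laws also agree, because the zeros of $M_1$ are isolated.

**Step 2: One pair of equivalent states.** Write $z\sim\tilde z$ if $P_z=\tilde P_{\tilde z}$. This relation is closed in $Z\times\tilde Z$. It implies

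$$h(z)=\tilde h(\tilde z),\qquad X(z)=\tilde X(\tilde z),\qquad f_0(z)\sim\tilde f_0(\tilde z). \tag{6}$$

The second equality holds because $X(z)$ is the lexicographic minimum of the support of $(y_1,\dots,y_N)$. For the third statement, condition on $y_1$ being within $\epsilon$ of its minimum, and let $\epsilon\to0$ using Eq. 5. By Eq. 6 and A4, a state has at most one equivalent state in the other model.

Let $z^\circ$ and $\tilde z^\circ$ be the points that Lemma 1 assigns to the two initial laws. The conditioning events in that lemma are the same in both models. Take conditional expectations of $\varphi(y_N,y_{N+1},\dots)$ on them and let $\epsilon\to0$. This gives

$$a_0:=f_0^N(z^\circ)\ \sim\ \tilde f_0^N(\tilde z^\circ)=:\tilde a_0.$$

Put $a_t=f_0^t(a_0)$ and $\tilde a_t=\tilde f_0^t(\tilde a_0)$. In Steps 3 and 4, the models start from $a_0$ and $\tilde a_0$.

**Step 3: The linear responses.** Fix $T$ and write $F=F_T(a_0,\cdot)$. Let $L_{ti}=\partial F(0)/\partial s_{ti}$, which is nonzero by A3. We have $F(0)=\tilde F(0)$, since both equal the lexicographic minimum of the same support.

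For an open set of $\xi$, Eq. 5 holds in both models. Rescaling $s$ by $\tau$ and using dominated convergence,

$$\lim_{\tau\to\infty}\tau^{nT}E\,e^{-\tau\xi\cdot(y_{1:T}-F(0))}=\frac{p(0)^T}{\prod_{t,i}\xi\cdot L_{ti}}.$$

The analogous formula holds in the second model, so $n=\tilde n$. By unique factorization of polynomials, the vectors $L_{ti}$ and $\tilde L_{ti}$ agree up to order and nonzero scalar factors.

We next choose $T$ and a set $J$ of $d$ indices $(t,i)$. Define

$$B_t=\partial_sf(a_{t-1},0),\qquad w_{ti}=\big(\partial f_0^t(a_0)\big)^{-1}B_t\mathbf e_i,$$

where $\mathbf e_i$ is the $i$-th unit vector. By A2, the $w_{ti}$ with $t$ in any $r$ consecutive times span $\mathbb R^d$. We can therefore choose $(t_1,i_1),\dots,(t_d,i_d)$ successively, with $t_{k+1}>t_k+N$, so that the $w_{t_ki_k}$ form a basis. Let $J$ be this set and let $T=t_d+N$. Then:

- **(i)** The matrix $\partial z_T/\partial s_J$ is invertible at $s=0$.
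- **(ii)** For every $j'\notin J$, the vectors $L_j$ with $j\in J\cup\{j'\}$ are linearly independent.

Property (i) holds because $\partial z_T/\partial s_{ti}=\partial f_0^T(a_0)\,w_{ti}$ at $s=0$.

For (ii), suppose that $\sum v_{ti}L_{ti}=0$, where $v\ne0$ is supported on $J\cup\{j'\}$. Let $t$ be the first time with $v_t\ne0$. By A3, row $t$ of this equation forces $v_t$ to have at least two nonzero entries. Hence $t$ is one of the $t_k$, and $j'$ also has time $t$. It follows that $v_{t+1}=\dots=v_{t+N}=0$. Rows $t+1,\dots,t+N$ now give $\partial X(a_t)B_tv_t=0$, contradicting A2 and A4.

**Step 4: An open set of equivalent states.** By (ii), there is a vector $\xi^0$ that is orthogonal to $L_j$ exactly when $j\in J$. Let $\tilde J$ index the corresponding vectors of the second model. Lemma 3 applies to $(F,J,\xi^0)$ and to $(\tilde F,\tilde J,\xi^0)$, with a common $\delta<1$ and faces $\Delta$ and $\tilde\Delta$.

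Take a smooth cutoff $\chi$ equal to 1 near $F(0)$. By Eq. 5, its support can be made so small that $\chi\circ F$ and $\chi\circ\tilde F$, as functions on $S^T$, are supported in $\{|s|<\delta\}$.

Let $\sigma$ be a sufficiently small point in the relative interior of $\Delta$, and put $y^*=F(\sigma)$. Let $\xi$ be the projection of $\xi^0$ onto the orthogonal complement of the vectors $\partial_jF(\sigma)$, $j\in J$. Then $|\xi-\xi^0|<\delta$ and $\chi(y^*)=1$. The quantity

$$I_\varphi(\tau)=\tau^{nT-d/2}\,E\Big[\chi(y_{1:T})\,e^{\mathrm i\tau\xi\cdot(y_{1:T}-y^*)-\tau|y_{1:T}-y^*|^2}\,\varphi(y_T,y_{T+1},\dots)\Big]$$

is the same in both models. By the Markov property, it is the integral of Lemma 3 with amplitude

$$\alpha(s)=\chi(F(s))\,V_\varphi(z_T(s))\prod_tp(s_t).$$

Lemma 3(b) gives $I_\varphi(\tau)\to\omega' V_\varphi(z_T(\sigma))$, where $\omega'\ne0$ does not depend on $\varphi$.

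Now compute in the second model. Since $I_1(\tau)$ does not tend to zero, Lemma 3(a) shows that $y^*=\tilde F(\tilde\sigma)$ for some $\tilde\sigma\in\tilde\Delta$. This point is unique. Applying Lemma 3(a) to the polynomial $\varphi-\tilde V_\varphi(\tilde z_T(\tilde\sigma))$ gives

$$V_\varphi(z_T(\sigma))=\tilde V_\varphi(\tilde z_T(\tilde\sigma))\quad\text{for all }\varphi.$$

Thus $z_T(\sigma)\sim\tilde z_T(\tilde\sigma)$.

By Eq. 5, $\tilde\sigma\to0$ as $\sigma\to0$. By (i), the points $z_T(\sigma)$ fill open sets arbitrarily near $a_T$. Lemma 2 therefore applies at $(a_T,\tilde a_T)$. It gives $d\le\tilde d$, and by symmetry $d=\tilde d$.

Let $\Omega$ be the set of states that have a neighborhood on which some analytic map $\gamma$ satisfies $z\sim\gamma(z)$. This set is open and contains $a_T$. Equivalent states are unique and $X=\tilde X\circ\gamma$. Hence the local maps form one analytic diffeomorphism $\gamma$ from $\Omega$ onto an open set $\tilde\Omega$. It has two further properties:

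- **(iii)** $f_0(\Omega)\subset\Omega$ and $\gamma\circ f_0=\tilde f_0\circ\gamma$. This follows from Eq. 6, since $f_0$ is a local diffeomorphism.
- **(iv)** If $z^k\in\Omega$ and $(z^k,\gamma(z^k))\to(z,\tilde z)\in Z\times\tilde Z$, then $z\in\Omega$ and $\gamma(z)=\tilde z$. This follows from Lemma 2.

**Step 5: The transition kernels.** Fix $z\in\Omega$. Let $\nu$ be the law of $f(z,s_1)$, with support $\Sigma=f(z,S)$. Let $\tilde\nu$ and $\tilde\Sigma$ be the corresponding objects at $\gamma(z)$. Write $\Sigma_\ell=\Sigma\cap\{h\le\ell\}$, and define $\tilde\Sigma_\ell$ likewise.

Call a level $\ell$ *matched* if $\Sigma\cap\{h<\ell\}\subset\Omega$ and $\gamma$ carries $\nu|_{\{h<\ell\}}$ to $\tilde\nu|_{\{\tilde h<\ell\}}$. The common minimum $\ell_0=h(f_0(z))$ is matched, and so is a finite supremum of matched levels. We show that every matched level $\ell\ge\ell_0$ has a larger matched level. It then follows that all levels are matched.

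First,

$$\Sigma_\ell\subset\Omega,\qquad\gamma(\Sigma_\ell)=\tilde\Sigma_\ell. \tag{7}$$

For $\ell=\ell_0$, this is (iii). For $\ell>\ell_0$, A3 shows that $\Sigma_\ell$ and $\tilde\Sigma_\ell$ are the supports of the two restricted measures. Thus $\gamma$ maps a dense subset of the compact set $\Sigma_\ell$ onto a dense subset of the compact set $\tilde\Sigma_\ell$. Eq. 7 follows from (iv).

By compactness, there is $\ell'>\ell$ with $\Sigma_{\ell'}\subset\Omega$ and $\tilde\Sigma_{\ell'}\subset\tilde\Omega$. Define the compactly supported signed measure

$$\mu=\nu|_{\{h<\ell'\}}-(\gamma^{-1})_*\big(\tilde\nu|_{\{\tilde h<\ell'\}}\big).$$

It vanishes on $\{h<\ell\}$. Restricting the identity $P_z=\tilde P_{\gamma(z)}$ to the event $y_1<\ell'$ gives $\int P_{z'}\,\mu(dz')=0$.

If the support of $\mu$ misses $\{h=\ell\}$, a larger level is matched. Otherwise, let $z^*$ be the point of the support where $(h,X)$ is lexicographically least. Then $h(z^*)=\ell$. By Eq. 7, $z^*$ belongs both to $\Sigma$ and to $\Sigma'=\gamma^{-1}(\tilde\Sigma\cap\tilde\Omega)$.

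We claim that, near $z^*$, $\mu$ is a difference of two corner measures as defined before Lemma 4. This contradicts Lemma 4 and completes the step.

If $\ell=\ell_0$, the claim is immediate from A2 and A3. Suppose $\ell>\ell_0$. The sets $\Sigma$ and $\Sigma'$ share open $n$-dimensional pieces arbitrarily near $z^*$. By the identity theorem, they lie near $z^*$ in the same analytic $n$-manifold, and their densities extend to the same positive analytic density on it. In this manifold, each set is locally an intersection of analytic half-spaces, one for each of its facets through $z^*$.

Call such a facet *old* if it meets $\{h<\ell\}$ arbitrarily near $z^*$. The two sets agree on $\{h<\ell\}$. Hence an old facet of either set shares an open piece with an old facet of the other, with the sets lying on the same side. By analyticity, these facets define the same half-space near $z^*$. The old half-spaces of the two sets therefore have the same intersection, which we call $U$.

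Write $z^*=f(z,s^*)$, where $s^*\ne0$. By A3, a facet that fixes coordinate $i$ is old as soon as another coordinate of $s^*$ is positive. So the only possible facet that is not old is $\{s_i=1\}$, when $s^*=\mathbf e_i$.

Near $z^*$, the set $\Sigma$ is therefore either $U$, or $U$ with the image of the orthant

$$\{s_i>1,\ s_j\ge0\text{ for }j\ne i\}$$

removed. By A3, $h$ has positive derivative along every edge of that orthant. The same description applies to $\Sigma'$. The contributions of $U$ to $\mu$ cancel, which proves the claim.

**Step 6: Conclusion.** By Step 5, $f(z,S)\subset\Omega$ and $\gamma_*\nu=\tilde\nu$ for every $z\in\Omega$. By A2,

$$\Phi_z=\tilde f(\gamma(z),\cdot)^{-1}\circ\gamma\circ f(z,\cdot) \tag{8}$$

is an analytic diffeomorphism of $S$ that carries $p$ to $\tilde p$. It fixes $0$ by (iii). Undoing the shift of Step 1 gives Eq. 3. The point $a_T\in\Omega$ lies in the support of the law of the original state $z_{N+T}$, so $\Omega$ is entered with positive probability.

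Suppose that both state processes are stationary and ergodic, with marginal laws $\pi$ and $\tilde\pi$. The set $\Omega$ is absorbing and has positive probability, so $\pi(\Omega)=1$. Thus $\gamma_*\pi$ and $\tilde\pi$ are both ergodic stationary laws for the second kernel. Both have $\tilde a_T$ in their support.

By A2, the $r$-step map from $\tilde a_T$ is a submersion at some interior point of $S^r$. The $r$-step transition laws from all nearby states therefore dominate a fixed positive multiple of Lebesgue measure on a fixed ball. So the two stationary laws are not mutually singular. Distinct ergodic stationary laws are mutually singular, hence $\gamma_*\pi=\tilde\pi$. Together with Eq. 3, this proves the last assertion. ∎

### A.1 Lemmas

**Lemma 1.** *Let the law of $z_0$ have compact support $K$, and let $z^\circ\in K$ be the unique point where $X$ is lexicographically least. Then $X(z^\circ)$ is the lexicographic minimum of the support of $y_{1:N}$. The events $\{|y_{1:N}-X(z^\circ)|<\epsilon\}$ have positive probability, and on them $(z_0,s_{1:N})\to(z^\circ,0)$ uniformly as $\epsilon\to0$.*

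*Proof.* The point $z^\circ$ exists by compactness and is unique by A4. The support of $y_{1:N}$ is $F_N(K\times S^N)$. By Eq. 4, its lexicographic minimum has the single preimage $(z^\circ,0)$ in the compact set $K\times S^N$. The rest follows by continuity. ∎

**Lemma 2.** *Suppose that every neighborhood of $(z,\tilde z)\in Z\times\tilde Z$ contains a set of equivalent pairs whose projection to $Z$ has nonempty interior. Then there is an analytic immersion $\gamma$, defined near $z$, with $\gamma(z)=\tilde z$ and $z'\sim\gamma(z')$.*

*Proof.* The relation is closed, so $z\sim\tilde z$ and $X(z)=\tilde X(\tilde z)$. Let $\Lambda$ be an analytic local left inverse of the immersion $\tilde X$ at $\tilde z$. Put $\gamma=\Lambda\circ X$ on a small ball around $z$.

By Eq. 6, all equivalent pairs near $(z,\tilde z)$ lie on the graph of $\gamma$. Hence $V_\varphi=\tilde V_\varphi\circ\gamma$ on an open subset of the ball, and by analyticity on the whole ball. So $z'\sim\gamma(z')$ there. Finally, $X=\tilde X\circ\gamma$ shows that $\gamma$ is an immersion. ∎

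**Lemma 3.** *Let $F$ be a smooth map from a neighborhood of $0\in\mathbb R^M$ to $\mathbb R^T$. Let $J$ be a set of $d\ge1$ indices such that the $\partial_jF(0)$, $j\in J$, are linearly independent. Suppose that $\xi^0\cdot\partial_jF(0)\ne0$ for $j\notin J$. Then the following holds for all small $\delta>0$.*

*The map $F$ is one-to-one on the face*

$$\Delta=\{s\ge0:\ |s|\le\delta,\ s_j=0\text{ for }j\notin J\}.$$

*Let $|\xi-\xi^0|<\delta$ and $y^*\in\mathbb R^T$. Let $\alpha$ be smooth on $\mathbb R_+^M$ with support in $\{|s|<\delta\}$. Put*

$$\Theta=\mathrm i\,\xi\cdot(F-y^*)-|F-y^*|^2,\qquad I(\tau)=\tau^{M-d/2}\int_{\mathbb R_+^M}\alpha\, e^{\tau\Theta}\,ds.$$

*(a) If $\alpha$ vanishes on the possibly empty set $\Delta\cap F^{-1}(y^*)$, then $I(\tau)\to0$ as $\tau\to\infty$.*

*(b) Suppose that $y^*=F(\sigma)$ with $\sigma$ in the relative interior of $\Delta$, and that $\xi\cdot\partial_jF(\sigma)=0$ for $j\in J$. Then $I(\tau)\to\omega\,\alpha(\sigma)$, where $\omega\ne0$ does not depend on $\alpha$.*

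*Proof.* Choose $\delta$ so that $F$ is bi-Lipschitz on $\Delta$, and so that $\operatorname{Im}\partial_j\Theta\ne0$ on $\{|s|\le\delta\}$ for $j\notin J$. For such $j$,

$$\int_0^\infty\alpha e^{\tau\Theta}ds_j=-\frac1\tau\Big[\frac{\alpha e^{\tau\Theta}}{\partial_j\Theta}\Big]_{s_j=0}-\frac1\tau\int_0^\infty\partial_j\Big(\frac{\alpha}{\partial_j\Theta}\Big)e^{\tau\Theta}ds_j.$$

Since $|e^{\tau\Theta}|\le1$, repeating this $M$ times leaves boundary terms and a remainder $O(\tau^{-M})$. Doing so for each $j\notin J$ in turn gives

$$I(\tau)=\tau^{d/2}\int_\Delta e^{\tau\Theta}\Big(\frac{\alpha}{\prod_{j\notin J}(-\partial_j\Theta)}+O(\tau^{-1})\Big)ds_J+O(\tau^{-d/2}).$$

If $y^*\notin F(\Delta)$, the integral is exponentially small. If $y^*=F(\sigma)$ with $\sigma\in\Delta$, then $|e^{\tau\Theta}|\le e^{-c\tau|s-\sigma|^2}$ on $\Delta$. When $\alpha(\sigma)=0$, the bracket is $O(|s-\sigma|+\tau^{-1})$. This proves (a).

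In case (b), $\Theta$ and its gradient along $\Delta$ vanish at $\sigma$. Its Hessian $H$ along $\Delta$ has negative definite real part. Substituting $s_J=\sigma_J+v/\sqrt\tau$ and using dominated convergence gives the claim with

$$\omega=\frac{\int_{\mathbb R^d}e^{v^\top Hv/2}\,dv}{\prod_{j\notin J}(-\partial_j\Theta(\sigma))}.$$

The square of the numerator is $(2\pi)^d/\det(-H)$, so $\omega\ne0$. ∎

A *corner measure* at $z^*$ is either zero or, near $z^*$, the image of $q(s)\,ds$ on $\mathbb R^n_+$ under a germ of an analytic immersion $\psi$. Here $\psi(0)=z^*$, the function $q$ is analytic with $q(0)>0$, and $\partial_i(h\circ\psi)(0)>0$ for all $i$.

**Lemma 4.** *Let $\mu\ne0$ be a finite signed measure with compact support in $Z$. Let $z^*$ be the point of its support where $(h,X)$ is lexicographically least. If $\mu$ is a difference of two corner measures near $z^*$, then $\int P_z\,\mu(dz)\ne0$.*

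*Proof.* Write $\mu=\mu_1-\mu_2$ near $z^*$. After a change of sign we may assume $\mu_1\ne0$. Choose analytic coordinates $z=(v,v')\in\mathbb R^n\times\mathbb R^{d-n}$ in which $z^*=0$ and $\psi_1(s)=(s,0)$. For $G\in C_c^\infty(\mathbb R^d)$ and small $\epsilon>0$, put

$$\mu_\epsilon(G)=\epsilon^{-n}\int G(z/\epsilon)\,\mu(dz).$$

Each nonzero corner contributes $\int_{\mathbb R^n_+}G(\psi(\epsilon s)/\epsilon)\,q(\epsilon s)\,ds$, which is smooth in $\epsilon$ up to $0$. So $\mu_\epsilon$ has a Taylor expansion $\sum_k\epsilon^k\mu^{(k)}$ whose coefficients are distributions. The remainders are uniform for $G$ in bounded subsets of $C_c^\infty$.

*Some coefficient is nonzero.* Suppose that all $\mu^{(k)}$ vanish. Then $\mu_2\ne0$. Test against $|v'|^2G$, where $G\ge0$ and $G(0)>0$. Only $\mu_2$ contributes. If the analytic function $|v'\circ\psi_2|^2$ were not identically zero, its leading homogeneous part would give a nonzero coefficient. Hence both corners lie in $\{v'=0\}$.

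Let $q_1$ and $q_2$ now denote their analytic densities with respect to $dv$. Since $\mu^{(0)}=0$, the corners have the same tangent cone and $q_1(0)=q_2(0)$. The second corner is therefore

$$\{v_i\ge\phi_i(v_{-i})\text{ for all }i\},$$

with analytic $\phi_i=O(|v|^2)$.

Since $z^*$ is in the support of $\mu$, the functions $q_1-q_2,\phi_1,\dots,\phi_n$ are not all zero. Write $[\cdot]_k$ for the homogeneous part of degree $k$. Let $k\ge1$ be least such that $[q_1-q_2]_k$ or some $[\phi_i]_{k+1}$ is nonzero.

After rescaling, facet $i$ is displaced by $\epsilon^k[\phi_i]_{k+1}+O(\epsilon^{k+1})$. On a bounded set, the region within $O(\epsilon^k)$ of two facets has volume $O(\epsilon^{2k})$. Hence

$$\mu^{(k)}=[q_1-q_2]_k\,dv\big|_{\mathbb R_+^n}+q_1(0)\sum_i[\phi_i]_{k+1}\,dv_{-i}\big|_{\{v_i=0,\ v\ge0\}}.$$

These terms are mutually singular and not all zero, a contradiction.

*The first nonzero coefficient is visible in the output.* Let $k$ be least with $\mu^{(k)}\ne0$, and suppose that $\int P_z\,\mu(dz)=0$. Put $Y(z,s)=(h(z),F_N(z,s))$ and $Y^*=Y(0,0)$. For every $g\in C_c^\infty(\mathbb R^{N+1})$,

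$$\iint g\Big(\frac{Y(z,s)-Y^*}{\epsilon}\Big)\prod_{t=1}^Np(s_t)\,ds\,\mu(dz)=0. \tag{9}$$

By Eq. 4 and the choice of $z^*$, the only preimage of $Y^*$ in $\operatorname{supp}\mu\times S^N$ is $(0,0)$. For small $\epsilon$, the integrand is therefore supported near that point. On both corners, $h(z)-h(0)\ge c|z|$. So only $|z|\le C\epsilon$ contributes, and then Eq. 5 gives $|s|\le C\epsilon$.

Let $\chi\in C_c^\infty(\mathbb R^d)$ equal 1 on a sufficiently large ball. After rescaling, Eq. 9 reads $\mu_\epsilon(\chi G_\epsilon)=0$, where

$$G_\epsilon(w)=\int_{(S/\epsilon)^N}g\Big(\frac{Y(\epsilon w,\epsilon s)-Y^*}{\epsilon}\Big)\prod_tp(\epsilon s_t)\,ds.$$

By Eq. 5, for $w\in\operatorname{supp}\chi$ this integral runs over a bounded set that does not depend on $\epsilon$. Thus $\chi G_\epsilon\to\chi G_0$ in $C_c^\infty$, where

$$G_0(w)=p(0)^N\int_{\mathbb R_+^{nN}}g(Ww+Ls)\,ds,\qquad W=\partial_zY(0,0),\quad L=\partial_sY(0,0).$$

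Dividing by $\epsilon^k$ and letting $\epsilon\to0$ gives $\mu^{(k)}(\chi G_0)=0$.

Now take $g=\prod_j(-\partial_{L_j})g_1$. Here $g_1\in C_c^\infty(\mathbb R^{N+1})$ is arbitrary, and $\partial_{L_j}$ is the derivative along column $j$ of $L$. By Eq. 5, $|Ls|\ge c|s|$ on the orthant. Integrating one coordinate at a time therefore gives

$$G_0(w)=p(0)^Ng_1(Ww).$$

By A4, $W$ is injective, so every test function on $\mathbb R^d$ has this form. Taking $\chi=1$ on its support shows that $\mu^{(k)}=0$, a contradiction. ∎

## B Proof of Theorem 2

Apply Theorem 1 to each segment. The constant $\kappa$ is common to all segments, because it is determined by the two noise laws. Remove it as in Step 1.

The initial laws have the same support, so the point $z^\circ$ of Step 2 is the same in all segments. By (iii), each of the resulting sets $\Omega_u$ contains $f_0^t(z^\circ)$ for all large $t$. Hence $\Omega=\bigcap_u\Omega_u$ is open, absorbing, and entered with positive probability in every segment.

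On $\Omega$, each $\gamma_u$ satisfies $\tilde X\circ\gamma_u=X$. Since $\tilde X$ is one-to-one, these maps coincide. The map $\Phi_z$ of Eq. 8 is therefore common to all segments, and it carries $p_u$ to $\tilde p_u$ for every $u$.

Fix $z$ and let $\Psi=\Phi_z^{-1}$. The Jacobian cancels from the density ratios, which leaves

$$\sum_i\rho_i(\Psi_i(\tilde s))=\sum_j\tilde\rho_j(\tilde s_j).$$

Differentiating with respect to $\tilde s_a$ and $\tilde s_b$, for $a\ne b$, gives

$$\sum_i\big[\rho_i''(\Psi_i)\,\partial_a\Psi_i\,\partial_b\Psi_i+\rho_i'(\Psi_i)\,\partial_a\partial_b\Psi_i\big]=0.$$

By assumption 2 and analyticity, the $2n$ vectors in this sum are linearly independent on a dense set. Hence $\partial_a\Psi_i\,\partial_b\Psi_i\equiv0$. By analyticity, one of the two factors vanishes identically. Each $\Psi_i$ thus depends on only one coordinate.

Since $\Phi_z$ is invertible and fixes $0$, it is a permutation $\varpi_z$ composed with increasing component-wise maps. The $i$-th map carries $p_{ui}$ to $\tilde p_{u,\varpi_z(i)}$ for every $u$.

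If $\varpi_z\ne\varpi_{z'}$, then $\varpi_z(i)=\varpi_{z'}(j)$ for some $i\ne j$. Composing one of the corresponding maps with the inverse of the other contradicts assumption 3. So the permutation does not depend on $z$. An increasing map between two given positive densities on $[0,1]$ is unique, so the component-wise maps do not depend on $z$ either. ∎

**Relation to the conditions of ordinary IIA.** Let $p_{ui}\propto Q_i\exp(\lambda_i(u)\cdot q_i)$ be minimal exponential families of order $k\ge2$, with $Q_i>0$ and $q_i$ analytic on $[0,1]$. Suppose that the $nk\times m$ matrix with columns $\lambda(u)-\lambda(0)$ has full row rank, as in Morioka et al. (2021). Let $\Lambda_i$ be its $i$-th block of $k$ rows. Then

$$\rho_i'=\Lambda_i^\top q_i',\qquad \rho_i''=\Lambda_i^\top q_i''.$$

The maps $\Lambda_i^\top$ are injective and have linearly independent ranges. By minimality, the analytic curve $q_i$ does not lie in a line, so $q_i'$ and $q_i''$ are linearly independent at some point. This gives assumption 2.

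A map $w$ violating assumption 3 would be a smooth quantile map with $\rho_i=\rho_j\circ w$. Then $\rho_i'$, which is not identically zero, would lie in the ranges of both $\Lambda_i^\top$ and $\Lambda_j^\top$. This is impossible, so assumption 3 holds as well.
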